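\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\1}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ox}{\otimes}
\newcommand{\NID}{N_{\mathrm{ID}}}
\newcommand{\NP}{N_{\mathrm{pack}}}

\begin{document}

\title{Universal Quantum Hypothesis Testing Lemma:\\ The Double Exponential Identification Capacity Is a Packing Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
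\maketitle

\begin{abstract}
The Quantum Hypothesis Testing Lemma of Colomer, Deppe, Boche and Winter turns a packing of finite-dimensional product states, with overlaps exponentially small in the square root of the block length, into an identification code. We prove a lemma of this kind for arbitrary states on a separable Hilbert space, with no dependence on the dimension. For fixed $\lambda>\sqrt\epsilon$ and large $N$, any $N$ states of pairwise root fidelity at most $\epsilon$ contain an identification code with total error at most $\lambda$ and message length $\log N/\mathrm{poly}(\log\log N)$. Hence the double exponential identification capacity of every quantum channel, under any restriction on the set of input states, equals the packing exponent of its outputs. We also determine the polynomial growth exponent of the message length in deterministic identification over classical-quantum channels of infinite output dimension. For the pure-loss bosonic channel with transmissivity in $(0,1)$ and product encodings, whose letters may be mixed and have bounded mean energy, the length is $n^{2+o(1)}$. Finally, an example shows that a polynomial loss in the number of messages is unavoidable, so no lemma of this generality preserves linear or linearithmic rates.
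\end{abstract}

\section{Introduction}
In Shannon's model of communication \cite{Shannon} the receiver has to recover the message, and $n$ channel uses carry a number of bits linear in $n$. In \emph{identification} (ID) the receiver only decides whether one message of his choice was sent. Ahlswede and Dueck \cite{AD} showed that the message length $\log N$ can then grow exponentially in $n$, and L\"ober \cite{Loeber} carried the problem over to quantum channels.

The resulting double exponential capacity $C_{\mathrm{ID}}$ is known for classical-quantum (cq) channels with finite input \cite{AW} and for the noiseless channel \cite{Winter}. For a general channel, the achievable rates come from codes for transmission or for quantum identification \cite{Loeber,Winter,HW}. Converses such as \cite{AW,APW,Singh1} instead count how many outputs can be pairwise far apart. Singh recently bounded $C_{\mathrm{ID}}$ by the entanglement-assisted capacity, which is tight at low noise \cite{Singh2}. To our knowledge it has remained open whether counting distant outputs gives the right answer for every channel.

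The same question is central to \emph{deterministic} identification (DI), where continuous inputs give the linearithmic scaling $\log N\sim Rn\log n$ \cite{SPBD,CDBW}. Colomer \emph{et al.} showed that for memoryless channels with finite output a good enough packing already contains a code \cite{CDBW}. Their Quantum Hypothesis Testing Lemma extends this to cq-channels.

\begin{theorem}[{Colomer \emph{et al.} \cite[Thm.~IV.1]{QHTL}}]
\label{thm:old}
Let $W:\cX\to\cS(B)$ have $|B|<\infty$, and let $0<\delta\leq\sqrt n\log|B|$. If $N$ words $u_j\in\cX^n$ satisfy $1-\frac12\|W_{u_j}-W_{u_k}\|_1\leq2^{-3\delta\sqrt n}$ for $j\neq k$, then at least $N/\lceil n\log|B|\rceil$ of them form a DI code whose errors vanish as $\delta\to\infty$.
\hfill\qed
\end{theorem}

The tests are entropy typical projectors, so the proof relies on the product form of the states, on the finite dimension, and on very small overlaps. The later codes that are optimal for Gaussian and Bernoulli channels \cite{Gauss,Bernoulli} use the geometry of those channels. Here we remove all three assumptions. We first fix the two quantities to be compared, writing $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity.

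\begin{definition}
Let $\cK$ be a set of states. An \emph{ID code} in $\cK$ with errors $\lambda_1,\lambda_2$ consists of states $\rho_1,\dots,\rho_N\in\cK$ and effects $0\leq E_j\leq\1$ such that for all $j\neq k$
\[
 \Tr\rho_jE_j\geq1-\lambda_1,\qquad \Tr\rho_kE_j\leq\lambda_2 .
\]
For $0<\lambda,\epsilon<1$, let $\NID(\cK,\lambda)$ be the supremum of $N$ over codes with $\lambda_1+\lambda_2\leq\lambda$. Let $\NP(\cK,\epsilon)$ be the supremum of the sizes of subsets of $\cK$ with pairwise fidelity at most $\epsilon$.
\end{definition}

For a channel $\cN:A\to B$ and sets $\cX_n\subset\cS(A^n)$ of allowed inputs, we take $\cK_n=\cN^{\ox n}(\cX_n)$. The ID capacity is
\[
 C_{\mathrm{ID}}=\inf_{\lambda>0}\liminf_{n\to\infty}\frac1n\log\log\NID(\cK_n,\lambda),
\]
and the strong converse capacity $\widehat C_{\mathrm{ID}}$ has $\sup_{\lambda<1}\limsup_n$ in place of $\inf_\lambda\liminf_n$.

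In a packing, the test may depend on both states of a pair. In a code, one test has to separate $\rho_j$ from all the other states, and therefore from their convex hull. This is a much stronger demand. The maximally mixed state, for instance, is far from every vector of a large basis and yet is their average.

Our main result (Sections \ref{sec:lemma} and \ref{sec:ID}) is that the two notions nevertheless give almost the same message length. For every $\cK$ and $\lambda>\sqrt\epsilon$, and $N=\NP(\cK,\epsilon)\geq N_0$,
\begin{equation}\label{eq:main}
 \log\NID(\cK,\lambda)\geq c\,\frac{\log N}{(\log\log N)^{36}},
\end{equation}
where $c>0$ and $N_0$ depend only on $\lambda-\sqrt\epsilon$. It follows that for every channel and every choice of the $\cX_n$,
\begin{equation}\label{eq:capacity}
 C_{\mathrm{ID}}=\inf_{\epsilon>0}\liminf_{n\to\infty}\frac1n\log\log\NP(\cK_n,\epsilon).
\end{equation}
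This is a multi-letter formula, and it involves no decoder. For product encodings the packing problem can be solved to the accuracy of \eqref{eq:main}. We obtain a single-letter formula for the growth exponent of DI codes in infinite dimension, and evaluate it for the pure-loss bosonic channel.

The closest general result we know comes from convex geometry. Building on \cite{BPST}, Artstein, Milman, Szarek and Tomczak-Jaegermann \cite[Thm.~4]{AMST} compare packings with \emph{convexified} packings, in which each point is far from the convex hull of the previous ones (see also \cite{EMilman}). Their bound depends on the $K$-convexity constant of the norm, which for the trace norm diverges with the dimension. It also halves the separation, so it does not give small errors.

In Section \ref{sec:example} we show that the ratio $\log\NID/\log\NP$ can be as small as $O(\lambda)$, however small $\epsilon$ is. Section \ref{sec:conclusions} discusses what is left open.

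\section{Preliminaries}
Hilbert spaces are separable, $\log$ is binary, and $\log\log1:=0$. We use the following standard facts, cf.~\cite{Watrous}. On positive trace class operators, $F$ is monotone and subadditive in each argument, and $F(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_1$. For states, the distance $d(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2$ satisfies
\begin{equation}\label{eq:dist}
 1-F\leq\tfrac12d^2\leq1-F^2,\quad d^2\leq\|\rho-\sigma\|_1\leq2\sqrt{1-F^2}.
\end{equation}
In particular $F$ is uniformly continuous in trace norm, since it is $1$-Lipschitz for $d$ in each argument. By the Powers-St{\o}rmer inequality, for $\alpha,\beta\geq0$ the projector $\Pi=\{\alpha>\beta\}$ satisfies
\begin{equation}\label{eq:Helstrom}
 \Tr\alpha(\1-\Pi)+\Tr\beta\Pi\leq F(\alpha,\beta).
\end{equation}

In finite dimension, write $\langle X,Y\rangle=\Tr X^\dagger Y$ and, for $\alpha\geq0$,
\[
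 \cB(\alpha):=\{X:XX^\dagger\leq\alpha\}=\{\sqrt\alpha\,V:\|V\|\leq1\}.
\]
This set is compact, convex and invariant under multiplication by phases. Trace norm duality and operator convexity of $X\mapsto XX^\dagger$ give, for $0\leq s\leq1$,
\begin{gather}
 \max_{X\in\cB(\alpha)}\re\langle Y,X\rangle=\|\sqrt\alpha\,Y\|_1,\label{eq:support}\\
 (1-s)\cB(\alpha)+s\cB(\beta)\subset\cB\big((1-s)\alpha+s\beta\big).\label{eq:mix}
\end{gather}

We select subfamilies by an energy increment argument, as in the proofs of regularity lemmas \cite{FK}.

\begin{lemma}\label{lemma:stable}
Let $S\neq\emptyset$ be finite, and let $f_k:\cZ\to[0,\infty)$, $k\in S$, be functions with $f_k(z_0)\leq b$ at a common point $z_0$. For $\Delta>0$ and $M\geq1$ there are $z\in\cZ$ and $S'\subset S$, with $|S'|\geq|S|M^{-b/\Delta}$ and $f_k(z)\leq b$ on $S'$, such that for every $z'\in\cZ$
\[
 \big|\{k\in S':f_k(z')\leq f_k(z)-\Delta\}\big|<|S'|/M .
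\]
\end{lemma}
\begin{proof}
Start from $(z_0,S)$. If some $z'$ violates the inequality, replace $z$ by $z'$ and $S'$ by the set on the left. Each such step keeps at least a fraction $1/M$ of the indices and lowers all their values by at least $\Delta$. So there are at most $b/\Delta$ steps.
\end{proof}

Finally, for a cq-channel $W$ let $h_W(\delta)$ be the logarithm of the largest number of outputs $W_x$ at pairwise distance $d\geq\delta$. The Minkowski dimension used in \cite{QHTL} compares $h_W(\delta)$ with $\log\frac1\delta$, and it may be infinite if $|B|=\infty$. Its counterparts for such large sets are the lower and upper \emph{metric order} \cite{KT},
\[
 \underline s(W):=\liminf_{\delta\to0}\frac{\log h_W(\delta)}{-\log\delta},\quad
 \overline s(W):=\limsup_{\delta\to0}\frac{\log h_W(\delta)}{-\log\delta}.
\]

\section{Universal Quantum Hypothesis Testing Lemma}\label{sec:lemma}
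The lemma makes no assumption on the states. It finds a large subfamily in which each member is nearly as far from all mixtures of the others as it is from one fixed state.

\begin{lemma}\label{lemma:main}
Let $\rho_1,\dots,\rho_N$ be states, $N\geq16$, and $0<\eta\leq1$. Put $L=\lceil\log\log N\rceil$ and $\gamma=\left(\frac{\eta}{20L}\right)^{36}$. There are a state $\sigma$ and a set $\cC\subset[N]$ with $|\cC|\geq N^\gamma/(8L)$ such that
\[
 F(\rho_j,\omega)\leq F(\rho_j,\sigma)+\eta
\]
for all $j\in\cC$ and all mixtures $\omega$ of $\{\rho_k:k\in\cC,\,k\neq j\}$.
\end{lemma}

Without typicality, the likelihood ratio of $\rho_j$ to a reference state can be spread over many scales. We therefore cut $\sqrt{\rho_j}$ into a bounded part and $L$ bands, a quantitative analogue of the subsequence splitting of Kadec and Pe{\l}czy\'nski \cite{KP}. A first use of Lemma \ref{lemma:stable} ensures that no fixed effect of small weight captures the bands of many states. A second use builds such effects to absorb the interference of the other states, and also produces $\sigma$.

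\begin{proof}
By uniform continuity of $F$ we may approximate the $\rho_j$ by states of finite rank. It thus suffices to work in finite dimension and prove the bound with $\eta/2$. Set
\[
 \theta=\Big(\frac{\eta}{20L}\Big)^2,\quad M=N^\gamma=N^{\theta^{18}},\quad R_l=\theta^{-9}\,2^{2^l}
\]
for $0\leq l\leq L$, and $q_l=\theta^{-4}/R_{l-1}$ for $l\geq1$. Then
\begin{equation}\label{eq:param}
 L+2\leq\frac1{2\theta},\quad R_L\geq2N,\quad R_lq_l=\theta^5R_{l-1}.
\end{equation}
We may assume $M>8L$, as otherwise a single index will do.

\emph{Step 1: the bands.}
Let $\bar\rho=\frac1N\sum_k\rho_k$. On the set of states $\mu\geq\bar\rho/2$ consider
\[
 f_k(\mu)=\sum_{l=0}^L\ \min_{X\in\cB(R_l\mu)}\|\sqrt{\rho_k}-X\|_2^2\ \leq L+1 .
\]
Apply Lemma \ref{lemma:stable} to $[N]$ with $\Delta=\theta^2/2$ and with $N^{2\theta^4}$ in the role of $M$. As $(L+1)/\Delta\leq\theta^{-3}$, this gives a state $\mu$ and a set $S_1$ with $|S_1|\geq N^{1-2\theta}$.

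Let $X_{k,l}$ be the minimisers for this $\mu$, and $Y_{k,l}=\sqrt{\rho_k}-X_{k,l}$. Since $X_{k,l}$ is the nearest point of a convex set, it maximises $\re\langle Y_{k,l},\cdot\rangle$ there. Hence $\re\langle Y_{k,l},X_{k,l}\rangle=\sqrt{R_l}\,\|\sqrt\mu\,Y_{k,l}\|_1$ by \eqref{eq:support}. All three terms in
\begin{equation}\label{eq:three}
 1=\|X_{k,l}\|_2^2+\|Y_{k,l}\|_2^2+2\re\langle Y_{k,l},X_{k,l}\rangle
\end{equation}
are therefore nonnegative, so $\|X_{k,l}\|_2\leq1$ and $\|\sqrt\mu\,Y_{k,l}\|_1\leq\frac12R_l^{-1/2}$. Also $Y_{k,L}=0$, because $\rho_k\leq2N\mu$. Define the bands
\[
 \Phi_{k,l}:=X_{k,l}-X_{k,l-1}=Y_{k,l-1}-Y_{k,l},\qquad1\leq l\leq L .
\]
They satisfy $\|\Phi_{k,l}\|_2\leq2$ and $\frac12\Phi_{k,l}\in\cB(R_l\mu)$, and
\begin{equation}\label{eq:split}
 \sqrt{\rho_k}=X_{k,0}+\sum_{l=1}^L\Phi_{k,l}.
\end{equation}
Moreover $\|\sqrt\mu\,\Phi_{k,l}\|_1\leq R_{l-1}^{-1/2}$. So \eqref{eq:Helstrom}, with $\alpha=\Phi_{k,l}\Phi_{k,l}^\dagger$ and $\beta=\theta^2R_{l-1}\mu$, gives projectors $\Pi_{k,l}$ with
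\begin{equation}\label{eq:Pi}
 \|(\1-\Pi_{k,l})\Phi_{k,l}\|_2^2\leq\theta,\qquad\Tr\mu\Pi_{k,l}\leq\theta^3q_l .
\end{equation}

\emph{Step 2: good indices.}
For a state $\tau$, call $k$ \emph{$\tau$-good} if
\[
 |\langle Y_{k,l},U\rangle|\leq\theta
\]
for all $l$ and all $U\in\cB(\theta^5R_l\tau)$ with $\|U\|_2\leq1$. We claim that for each $\tau$, fewer than $|S_1|N^{-2\theta^4}$ indices in $S_1$ fail to be $\tau$-good.

Put $s=\theta^3$ and $\mu'=(1-s)\mu+\frac s2(\bar\rho+\tau)$, a state with $\mu'\geq\bar\rho/2$. For $U\in\cB(\theta^5R_l\tau)$ we have $\theta U/s\in\cB(R_l\tau/2)$. Thus $(1-s)X_{k,l}+\theta U\in\cB(R_l\mu')$ by \eqref{eq:mix}. For $U=0$, the squared distance of this point from $\sqrt{\rho_k}$ is, by \eqref{eq:three},
\[
 \|Y_{k,l}+sX_{k,l}\|_2^2\leq\|Y_{k,l}\|_2^2+s .
\]
If $k$ is not $\tau$-good, then at some level there is an admissible $U$ with $\re\langle Y_{k,l},U\rangle>\theta$, and there
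\[
 \|Y_{k,l}+sX_{k,l}-\theta U\|_2^2\leq\|Y_{k,l}\|_2^2+s+2\theta s-\theta^2 .
\]
Taking $U=0$ at the other levels, we get
\[
 f_k(\mu')-f_k(\mu)\leq(L+2)\theta^3-\theta^2\leq-\theta^2/2 .
\]
As $\mu'$ does not depend on $k$, the claim follows from the choice of $\mu$ and $S_1$.

\emph{Step 3: tests for the bands.}
For operators $G>0$ and $A_1,\dots,A_L\geq0$, let
\[
 g_k=\Tr\rho_kG+\Tr\mu G^{-1}+\sum_{l=1}^L\Big[\Tr\rho_k(\1+A_l)^{-1}+\frac{\Tr\mu A_l}{\theta q_l}\Big].
\]
The first two terms are those of Alberti's variational formula for the fidelity \cite{Alberti}. At $G=\1$, $A_l=0$ the value is $L+2$. Apply Lemma \ref{lemma:stable} to $S_1$ with $\Delta=\theta^{13}$ and our $M$. This fixes $G,A_1,\dots,A_L$ and $S_2\subset S_1$ with $|S_2|\geq|S_1|N^{-\theta^4}\geq M$. Since $g_k\leq L+2$ on $S_2$,
\begin{equation}\label{eq:budget}
 \Tr\mu G^{-1}\leq\frac1{2\theta},\qquad\Tr\mu A_l\leq q_l .
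\end{equation}
From now on, ``for most $k$'' means for all $k\in S_2$ with fewer than $|S_2|/M$ exceptions. Any one change of the operators lowers $g_k$ by less than $\theta^{13}$ for most $k$.

For each $j$ and $l$ define the effect
\[
 D_{j,l}:=(\1+A_l)^{-1}-(\1+A_l+\Pi_{j,l}/\theta)^{-1}.
\]
By \eqref{eq:Pi}, adding $\Pi_{j,l}/\theta$ to $A_l$ lowers $g_k$ by at least $\Tr\rho_kD_{j,l}-\theta$. Hence, for most $k$,
\begin{equation}\label{eq:reject}
 \Tr\rho_kD_{j,l}\leq2\theta .
\end{equation}

Next we show that $D_{j,l}$ accepts $\Phi_{j,l}$. The effect $H_l=\1-(\1+A_l)^{-1}$ satisfies $H_l^2\leq A_l$. By \eqref{eq:budget} there is thus a state $\tau_l$, independent of $j$, with $H_l\mu H_l\leq q_l\tau_l$. The operator $U=\frac12H_l\Phi_{j,l}$ has $\|U\|_2\leq1$ and, by \eqref{eq:param},
\[
 UU^\dagger\leq R_lH_l\mu H_l\leq\theta^5R_{l-1}\tau_l .
\]
So $U$ is admissible at both levels $l-1$ and $l$. If $j$ is $\tau_l$-good,
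\[
 \langle\Phi_{j,l},H_l\Phi_{j,l}\rangle=2\langle Y_{j,l-1}-Y_{j,l},U\rangle\leq4\theta .
\]
As inversion reverses the operator order,
\[
 \1-D_{j,l}\leq H_l+(\1+\Pi_{j,l}/\theta)^{-1}\leq H_l+(\1-\Pi_{j,l})+\theta\1 .
\]
With \eqref{eq:Pi} this yields $\langle\Phi_{j,l},(\1-D_{j,l})\Phi_{j,l}\rangle\leq9\theta$. For every state $\omega$ with $\Tr\omega D_{j,l}\leq2\theta$, H\"older's inequality now gives
\begin{align}
 \|\sqrt\omega\,\Phi_{j,l}\|_1&\leq2\|\sqrt\omega D_{j,l}\|_2+\|(\1-D_{j,l})\Phi_{j,l}\|_2\nonumber\\
 &\leq2\sqrt{2\theta}+3\sqrt\theta\leq6\sqrt\theta .\label{eq:band}
\end{align}

\emph{Step 4: the state $\sigma$.}
Let $P=\{G\geq\theta^{11}\}$. Since $\1-P\leq\theta^{11}G^{-1}$ and $R_0=2\theta^{-9}$, Eq.~\eqref{eq:budget} implies
\begin{equation}\label{eq:outside}
 \|(\1-P)X_{j,0}\|_2^2\leq R_0\Tr\mu(\1-P)\leq\theta .
\end{equation}
Put $\sigma_0=PG^{-1}\mu G^{-1}P$. For Hermitian $T$ with $\|T\|\leq1$, write
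\[
 G':=G-\theta^{12}PTP=G^{1/2}(\1-J)G^{1/2},
\]
where $\|J\|\leq\theta$. From $(\1-J)^{-1}\leq\1+J+2J^2$ and $PG^{-1}P\leq\theta^{-11}\1$ we get
\[
 \Tr\mu G'^{-1}\leq\Tr\mu G^{-1}+\theta^{12}\big(\Tr\sigma_0T+2\theta\Tr\sigma_0\big).
\]
Replacing $G$ by $G'$ in $g_k$ therefore shows that, for most $k$,
\[
 \Tr P\rho_kPT\leq\Tr\sigma_0T+2\theta\Tr\sigma_0+\theta .
\]
The choice $T=-\1$ gives $\Tr\sigma_0\leq\frac{1+\theta}{1-2\theta}\leq1+4\theta$. We take as $\sigma$ any state with $\sigma_0\leq(1+4\theta)\sigma$. Then for each effect $T$ and most $k$,
\begin{equation}\label{eq:model}
 \Tr P\rho_kPT\leq\Tr\sigma T+8\theta .
\end{equation}

We need only one effect for each $j$. Let $\alpha=X_{j,0}X_{j,0}^\dagger$ and $\beta=\sigma+\theta\alpha$. With inverses taken on the support of $\beta$, let
\[
 Z_j:=\beta^{-1/2}\big(\beta^{1/2}\alpha\beta^{1/2}\big)^{1/2}\beta^{-1/2}.
\]
Then $Z_j\beta Z_j=\alpha$ and $\Tr\beta Z_j=F(\alpha,\beta)$. Since $\alpha\leq\beta/\theta$ and the square root is operator monotone, $T_j=\sqrt\theta Z_j$ is an effect.

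Suppose that a state $\omega$, in place of $\rho_k$, satisfies \eqref{eq:model} for $T_j$. Then $\Tr P\omega PZ_j\leq F(\alpha,\beta)+8\sqrt\theta$, and so
\begin{align*}
 \|\sqrt\omega PX_{j,0}\|_1&=F(P\omega P,\alpha)=\|\sqrt\omega PZ_j\sqrt\beta\|_1\\
 &\leq\big(\Tr P\omega PZ_j\cdot\Tr\beta Z_j\big)^{1/2}\\
 &\leq F(\alpha,\beta)+4\sqrt\theta\leq F(\alpha,\sigma)+5\sqrt\theta .
\end{align*}
If $j$ is $\sigma$-good, then $\|\sqrt\sigma\,Y_{j,0}\|_1\leq\theta$ by \eqref{eq:support}, because $\theta^5R_0\geq1$ and every $U\in\cB(\sigma)$ has $\|U\|_2\leq1$. Hence $F(\alpha,\sigma)=\|\sqrt\sigma X_{j,0}\|_1\leq F(\rho_j,\sigma)+\theta$. Together with \eqref{eq:outside},
\begin{equation}\label{eq:bottom}
 \|\sqrt\omega X_{j,0}\|_1\leq F(\rho_j,\sigma)+7\sqrt\theta .
\end{equation}

\emph{Step 5: the subfamily.}
Remove from $S_2$ the indices that are not good for one of $\sigma,\tau_1,\dots,\tau_L$. By Step 2 their number is at most
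\[
 (L+1)|S_1|N^{-2\theta^4}\leq(L+1)|S_2|/M\leq|S_2|/2 .
\]
Join two distinct remaining indices $j,k$ by an edge if $\rho_k$ violates \eqref{eq:reject} for some $l$ or violates \eqref{eq:model} for $T_j$, or if this happens with $j$ and $k$ exchanged. The average degree is at most $2(L+1)|S_2|/M$. As $|S_2|\geq M$, Tur\'an's theorem gives an independent set $\cC$ with
\[
 |\cC|\geq\frac{|S_2|/2}{(2L+3)|S_2|/M}\geq\frac M{8L}.
\]
Conditions \eqref{eq:reject} and \eqref{eq:model} are linear in $\rho_k$. For $j\in\cC$ they therefore hold for every mixture $\omega$ of the other members. By \eqref{eq:split}, \eqref{eq:band} and \eqref{eq:bottom},
\[
 F(\rho_j,\omega)\leq F(\rho_j,\sigma)+(6L+7)\sqrt\theta\leq F(\rho_j,\sigma)+\frac\eta2 .\qedhere
\]
\end{proof}

\section{Identification via quantum channels}\label{sec:ID}
Only a few members of a packing can be close to the single state $\sigma$. Discarding them leaves a code.

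\begin{theorem}\label{thm:code}
Let $\rho_1,\dots,\rho_N$ have pairwise fidelity at most $\epsilon$, with $N,\eta,L,\gamma$ as in Lemma \ref{lemma:main}. Then at least
\[
 \frac1{\lceil1/\eta\rceil}\left(\frac{N^\gamma}{8L}-\frac1{\eta^2}\right)
\]
of these states form an ID code with $\lambda_1+\lambda_2\leq\sqrt\epsilon+3\eta$.
\end{theorem}
\begin{proof}
Take $\sigma$ and $\cC$ from Lemma \ref{lemma:main}. Suppose that $t\geq1$ of the states have $F(\rho_j,\sigma)>\sqrt\epsilon+\eta$. By Uhlmann's theorem they have purifications $\psi_j$ whose inner products with a fixed purification of $\sigma$ exceed $\sqrt\epsilon+\eta$, while $|\langle\psi_j,\psi_k\rangle|\leq\epsilon$ for $j\neq k$. Thus
\[
 t^2(\sqrt\epsilon+\eta)^2\leq\Big\|\sum_j\psi_j\Big\|^2\leq t+t^2\epsilon,
\]
and $t\leq\eta^{-2}$. Remove these indices from $\cC$.

Each remaining $\rho_j$ has fidelity at most $\sqrt\epsilon+2\eta$ with every mixture of the others. By \eqref{eq:Helstrom} and the minimax theorem (the effects form a weak-$*$ compact convex set), there is one effect $E_j$ with
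\[
 \Tr\rho_j(\1-E_j)+\Tr\rho_kE_j\leq\sqrt\epsilon+2\eta
\]
for all $k\in\cC\setminus\{j\}$. Divide $[0,1]$ into $\lceil1/\eta\rceil$ equal intervals, and keep the indices whose value $\Tr\rho_jE_j$ lies in the most popular one.
\end{proof}

The choice $\eta=(\lambda-\sqrt\epsilon)/3$ proves \eqref{eq:main}, where an infinite $\NP$ gives an infinite $\NID$. The capacity formula follows.

\begin{theorem}\label{thm:capacity}
For any sets of states $\cK_n$ and any $a_n\to\infty$,
\begin{multline*}
 \inf_{\lambda>0}\liminf_{n\to\infty}\frac{\log\log\NID(\cK_n,\lambda)}{a_n}\\
 =\inf_{\epsilon>0}\liminf_{n\to\infty}\frac{\log\log\NP(\cK_n,\epsilon)}{a_n}.
\end{multline*}
The identity remains true with $\limsup$ in place of $\liminf$, with suprema over $\lambda,\epsilon<1$ in place of the infima, or with both changes. In particular, \eqref{eq:capacity} holds for every quantum channel and all sets of allowed inputs, and
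\[
 \widehat C_{\mathrm{ID}}=\sup_{\delta>0}\limsup_{n\to\infty}\frac1n\log\log\Gamma_\delta(\cK_n),
\]
where $\Gamma_\delta$ is the covering number by trace norm balls of radius $\delta$.
\end{theorem}
\begin{proof}
Distinct code words satisfy $\frac12\|\rho_j-\rho_k\|_1\geq1-\lambda$, so \eqref{eq:dist} gives
\begin{equation}\label{eq:converse}
 \NID(\cK,\lambda)\leq\NP\big(\cK,\sqrt{\lambda(2-\lambda)}\big).
\end{equation}
In the other direction, \eqref{eq:main} shows for $\epsilon<\lambda^2$ and every $0<\kappa<1$ that
\begin{equation}\label{eq:direct}
 \log\log\NID(\cK,\lambda)\geq(1-\kappa)\log\log\NP(\cK,\epsilon)-O(1),
\end{equation}
uniformly in $\cK$. In both bounds, $\lambda$ and the fidelity parameter can be sent together to $0$ or together to $1$. This proves the identities. By \eqref{eq:dist}, packings with $\epsilon\to1$ and trace norm packings with $\delta\to0$ have the same exponent, and so do the corresponding coverings.
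\end{proof}

The theorem covers energy constraints, channels with memory, and the pure-state encoders of \cite{ZeroEntropy}. It also applies to simultaneous decoding \cite{Loeber}, where all tests derive from one POVM. Indeed, \eqref{eq:converse} and \eqref{eq:direct} hold uniformly for the sets of outcome distributions of all POVMs, and randomised tests can be absorbed into the POVM. So the simultaneous capacity is given by \eqref{eq:capacity} with the packing number of the outcome distributions, maximised over POVMs on $B^n$.

We now return to the DI setting of \cite{QHTL}, without the assumption $|B|<\infty$. Here $\cK_n=\{W_{x_1}\ox\cdots\ox W_{x_n}:x^n\in\cX^n\}$, and we write $N_{\mathrm{DI}}(n,\lambda)=\NID(\cK_n,\lambda)$.

\begin{theorem}\label{thm:cq}
Let $W:\cX\to\cS(B)$ be a cq-channel with at least two distinct outputs. For all $0<\lambda<1$,
\[
 \liminf_{n\to\infty}\frac{\log\log N_{\mathrm{DI}}(n,\lambda)}{\log n}=1+\frac12\,\underline s(W),
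\]
and the limit superior equals $1+\frac12\overline s(W)$.
\end{theorem}
\begin{proof}
We estimate the packing numbers as in \cite{QHTL}. Fix $\epsilon\in(0,1)$. Round each letter to a maximal packing of distance $\kappa/\sqrt n$, where $1-2\kappa^2>\epsilon$. By \eqref{eq:dist}, words with the same rounding have output fidelity at least $(1-2\kappa^2/n)^n>\epsilon$. So a packing contains at most one of them.

Conversely, take $q\geq2$ letters at pairwise distance at least $\kappa'/\sqrt n$. The Gilbert-Varshamov bound gives at least $q^{0.4n}$ words at Hamming distance at least $n/10$. Since $F\leq e^{-d^2/4}$ for each letter, their pairwise fidelity is at most $e^{-\kappa'^2/40}$, which is below $\epsilon$ for a large constant $\kappa'$. Thus, for large $n$,
\[
 0.4\,n\,h_W\Big(\frac{\kappa'}{\sqrt n}\Big)\leq\log\NP(\cK_n,\epsilon)\leq n\,h_W\Big(\frac\kappa{\sqrt n}\Big).
\]
As $h_W$ is monotone, the metric orders can be computed along either sequence of distances. Now apply \eqref{eq:converse} and \eqref{eq:direct}.
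\end{proof}

A quantum channel restricted to product inputs is a cq-channel whose letters are states. In infinite dimension this leads to message lengths far above the linearithmic scale.

\begin{corollary}
Let $\cL_t$ be the pure-loss bosonic channel of transmissivity $0<t\leq1$. Allow all product encodings whose letters, pure or mixed, each have mean photon number at most $E$, where $0<E<\infty$. For all $0<\lambda<1$,
\[
 \log N_{\mathrm{DI}}(n,\lambda)=\begin{cases}n^{2+o(1)}&\text{if }t<1,\\ n^{3+o(1)}&\text{if }t=1.\end{cases}
\]
\end{corollary}
\begin{proof}
We show that the metric order is $2$ for $t<1$ and $4$ for $t=1$.

For the upper bounds let $m=\lceil32E/\delta^2\rceil$. Projecting a letter onto fewer than $m$ photons and normalising gives a state whose squared fidelity with the letter is at least $1-E/m$. By \eqref{eq:dist} and data processing, the output moves by at most $\delta/4$ in $d$. The truncated letters have outputs in an $m$-dimensional space, where $d(\alpha,\beta)^2\leq\sqrt m\,\|\alpha-\beta\|_2$. It is therefore enough to divide these outputs into classes of Hilbert-Schmidt diameter $O(m^{-3})$. A volume bound does this with $2^{O(m^2\log m)}$ classes, which settles $t=1$.

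For $t<1$ we use the characteristic function
\[
 \chi_\rho(\xi)=e^{-|\xi|^2/2}\sum_{u,v\geq0}\frac{\xi^u(-\bar\xi)^v}{u!\,v!}\Tr\rho\,a^{\dagger u}a^v ,
\]
which is bounded by $1$. For truncated $\rho$, the terms with $u+v=w$ contribute at most $(2\sqrt m|\xi|)^w/w!$. On the disc $|\xi|\leq\log m$ this is at most $2^{-w}$ once $w\geq12\sqrt m\log m$. On that disc, the $\chi_\rho$ thus lie uniformly within $m^{-\omega(1)}$ of a linear space of dimension $O(m\log^2m)$. Hence they fall into $2^{O(m\log^3m)}$ classes of diameter $m^{-3}$ in the supremum norm. Within a class, Parseval's identity gives
\begin{align*}
 \|\cL_t(\rho-\rho')\|_2^2&=\frac1\pi\int\big|(\chi_\rho-\chi_{\rho'})(\sqrt t\,\xi)\big|^2e^{-(1-t)|\xi|^2}\mathrm d^2\xi\\
 &=O(m^{-6}).
\end{align*}

For the lower bounds use the letters $(1-\frac Em)|0\rangle\langle0|+\frac Em\pi$, where $\pi$ has mean photon number at most $m$. For $t=1$, let $\pi$ range over normalised projectors of rank $\lfloor m/2\rfloor$ in the span of $|1\rangle,\dots,|m\rangle$. There are $2^{\Omega(m^2)}$ of these at pairwise distance $d=\Omega(1)$ \cite{Szarek}.

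For $t<1$, take the $q=\Theta(m/\log^2m)$ nonzero points of modulus at most $\sqrt m$ in the square lattice of spacing $\log m$. Their coherent states and the vacuum have outputs within $m^{-\omega(1)}$ of an orthonormal system. Let $\pi$ range over the uniform mixtures on $2^{\Omega(q)}$ subsets of size $\lfloor q/2\rfloor$ with pairwise symmetric differences at least $q/4$. In both cases the outputs are at pairwise distance $d=\Omega(m^{-1/2})$, as required.
\end{proof}

\section{Contrasting example:\\ necessity of a polynomial loss}\label{sec:example}
Theorem \ref{thm:old} loses only a factor $O(n)$ in the number of messages, whereas Theorem \ref{thm:code} keeps only a small power of $N$. For general states a loss of the second kind cannot be avoided, even if the packing is arbitrarily good.

\begin{theorem}\label{thm:example}
There is an absolute constant $c_0$ with the following property. For all $\lambda,\epsilon\in(0,1)$ there are arbitrarily large sets $\cK$ of $N$ states, with pairwise fidelity at most $\epsilon$, such that $\NID(\cK,\lambda)\leq N^{c_0\lambda}$.
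\end{theorem}
\begin{proof}
Taking $c_0\geq4$, we may assume $\lambda\leq\frac14$. Let $\ell=\lfloor\frac1{4\lambda}\rfloor$, let $D$ be large, and $r=\lceil\sqrt D\rceil$. Distances in this proof are $\frac12\|\cdot\|_1$.

Partition the pure states of $\mathbb C^D$ into $M=e^{\Theta(D)}$ measurable cells of diameter at most $\frac1{20}$. By L\'evy's concentration of measure \cite{Ledoux}, there is an absolute $c>0$ such that every set of measure at least $e^{-cD}$ has a $\frac1{20}$-neighbourhood of measure at least $1-e^{-cD}$. Call a union of cells \emph{large} if its measure is at least $e^{-cD}$, and \emph{small} otherwise.

Let $N=\lfloor e^{c\ell D}\rfloor$. Let $p$ be the uniform distribution on $[D]^N$, and let $p_j$ be $p$ conditioned on the $j$-th coordinate being $1$. Viewed as diagonal states, they have $F(p_j,p_k)=1/D$ and $F(p_j,p)=D^{-1/2}$. By a variance bound, the average of any $D^2$ distinct $p_k$ is within $D^{-1/2}$ of $p$. Draw independent uniformly random pure states $a_{j,i}$ and $b_{j,u}$, for $j\in[N]$, $i\in[\ell]$, $u\in[r]$, and set
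\[
 \pi_j=\frac1r\sum_{u=1}^rb_{j,u},\qquad\rho_j=\frac1{2\ell}\bigoplus_{i=1}^\ell\big(a_{j,i}\ox p_j+\pi_j\ox p\big).
\]
With probability tending to $1$ as $D\to\infty$, the following hold.
\begin{enumerate}
\item $F(\pi_j,\pi_k)\leq\epsilon$ for all $j\neq k$.
\item For all small $\cA_1,\dots,\cA_\ell$, fewer than $\ell M$ indices $j$ have $a_{j,i}\in\cA_i$ for every $i$.
\item For each large $\cA$, fewer than $M$ indices $j$ have more than $r/20$ of their $b_{j,u}$ outside the $\frac1{20}$-neighbourhood of $\cA$.
\end{enumerate}
For 1), let $P_j$ project onto the support of $\pi_j$, so that $F(\pi_j,\pi_k)^2\leq\frac1r\sum_u\Tr b_{k,u}P_j$. Given $P_j$, the terms are independent with mean at most $r/D$, and each exceeds $\epsilon^2/2$ with probability $e^{-\Omega(D)}$. Their average thus exceeds $\epsilon^2$ with probability $e^{-\Omega(rD)}=o(N^{-2})$. In 2) and 3), for fixed sets, the indices have the stated property independently, each with probability at most $1/N$. So $t$ or more of them have it with probability at most $1/t!$. A union bound over at most $2^t$ choices of sets, with $t=\ell M$ and $t=M$ respectively, completes the check.

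Fix such a family. By 1) and subadditivity, $F(\rho_j,\rho_k)\leq\frac12(\epsilon+3D^{-1/2})\leq\epsilon$.

Suppose that $\cC\subset[N]$ is a code with $\lambda_1+\lambda_2\leq\lambda$ and $|\cC|\geq2\ell MD^2$. Let $\cA_i$ be the union of the cells that contain $a_{k,i}$ for more than $D^2$ indices $k\in\cC$. At most $\ell MD^2$ code words have $a_{k,i}\notin\cA_i$ for some $i$. By 2), some $\cA_i$ is therefore large. By 3), some $j\in\cC$ has all but at most $r/20$ of its $b_{j,u}$ within $\frac1{20}$ of this $\cA_i$.

For each such $u$, average $a_{k,i}\ox p_k$ over $D^2$ code words $k\neq j$ from a nearby cell. The result is within $\frac1{10}+D^{-1/2}$ of $b_{j,u}\ox p$. Hence some mixture $\omega$ of the states $a_{k,i}\ox p_k$, $k\in\cC\setminus\{j\}$, is within $\frac14$ of $\pi_j\ox p$. However, the $i$-th diagonal block of $E_j$ accepts $\pi_j\ox p$ with probability at least $1-2\ell\lambda_1$, and accepts $\omega$ with probability at most $2\ell\lambda_2$. Their distance is thus at least $1-2\ell\lambda\geq\frac12$, a contradiction.

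So every code has fewer than $2\ell MD^2=e^{O(D)}=N^{O(\lambda)}$ words, with absolute implied constants.
\end{proof}

In particular, Theorem \ref{thm:capacity} becomes false if $\log\log$ is replaced by $\log$. To see this, fix $\lambda<1/c_0$, let $\epsilon\to0$ along a sequence of such sets $\cK_n$, and take $a_n=\log|\cK_n|$.

\section{Conclusions and discussion}\label{sec:conclusions}
The hypothesis testing lemmas of \cite{CDBW,QHTL} rest on the idea that pairwise distinguishability is enough for identification. Lemma \ref{lemma:main} shows that this holds for all quantum states, up to a factor polylogarithmic in the message length. The double exponential ID capacity is consequently the packing exponent of the output set, and the strong converse capacity is its covering exponent (Theorem \ref{thm:capacity}). A strong converse proved by covering the outputs can thus always be made tight, and an achievability proof only has to separate pairs. For product encodings, the factor $\frac12$ in front of the Minkowski dimension in the upper bound of \cite{CDBW} reappears in front of the metric order, where it is exact (Theorem \ref{thm:cq}).

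The result has two limits. It does not evaluate the packing exponent in \eqref{eq:capacity} for a general channel, so we do not obtain an entropic formula for $C_{\mathrm{ID}}$. It also does not determine the constant in a linearithmic rate, and by Theorem \ref{thm:example} that requires structure beyond pairwise distances.

We have made no effort to optimise the exponent $36$. The natural next question is whether the factor $\log\log N$ can be removed altogether, so that for fixed $\lambda>\sqrt\epsilon$ every large packing contains a code of size $N^{\Omega(1)}$. Theorem \ref{thm:example} shows that the exponent could be at most of order $\lambda$.

\end{document}
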